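\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\oR}{\overline{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Lipschitz Bandits without Estimating\\ the Lipschitz Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Bubeck, Stoltz and Yu showed that in stochastic bandit problems on $[0,1]^d$,
a regret of order $L^{d/(d+2)}\,T^{(d+1)/(d+2)}$ is attainable without knowledge of
the Lipschitz constant $L$, provided that the mean payoff has bounded Hessians. Their proof
builds a confidence interval for $L$. We obtain their regret bounds, with their constants,
from a strategy that never estimates $L$. Besides the finite-armed regret bound that they also use,
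the proof rests on one Taylor expansion and one geometric series.
An appendix gives a short proof for their own strategy, once an exponent in its tuning is corrected.
\end{abstract}

\section{Introduction}

A player in a stochastic bandit problem pulls one arm per round and sees a random payoff
from that arm only. The player is judged by the \emph{regret}, the expected payoff lost over $T$
rounds by not always pulling a best arm. When the arms form a continuum~\cite{Agr95,Kle04},
a small regret is possible only if the mean payoff $f$ is regular, and the question is how much
of this regularity must be known in advance.
\smallskip

\noindent
\textbf{Adaptation to the Lipschitz constant.}
If $f$ is $L$--Lipschitz on $[0,1]^d$ and $L$ is known, a finite-armed strategy run on a suitable
grid has regret of the minimax order $L^{d/(d+2)}\,T^{(d+1)/(d+2)}$.
Bubeck, Stoltz and Yu~\cite[Theorem~2]{BSY11} reached this order for unknown $L$, assuming that the
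Hessians of $f$ are bounded by an unknown $M$. They compare $L$ with the largest slope between
neighboring bins of a partition, estimate all these slopes, and tune the grid with the result.
The later works closest to ours are the following.
\begin{itemize}
\item Locatelli and Carpentier~\cite{LC18} and Krishnamurthy et al.~\cite{KLSZ19} showed that, without
additional assumptions, adaptation to smoothness at the minimax rates is impossible.
\item Hadiji~\cite{Had19} determined the rates that remain possible on H\"older classes.
His MeDZO algorithm plays on coarser and coarser discretizations, and keeps the empirical
distributions of its earlier phases as additional arms. Zhu and Nowak~\cite{ZN20} use a similar
scheme for problems with many best arms.
\item Parada, Zhao and Chang~\cite{PZC26} extended the result of~\cite{BSY11} to several players,
using the original estimator and lemmas. We know of no proof of that result that avoids them.
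\end{itemize}

\noindent
\textbf{No estimate is needed.}
The bound of~\cite{BSY11} holds when $m \geq 8M/L$, where $m$ is a parameter of the strategy.
There, this condition ensures that $m$ bins per direction reveal the slope of $f$.
We read it instead as the curvature bound $M \leq Lm/8$. A grid of step $1/n$ that includes the boundary
of the cube misses the maximum by at most $M/(8n^2)$. With this error, passing from fine to coarse
grids at a cost of order $\sqrt{Tm^d}$ per grid gives a leading term of order
$(M/m)^{d/(d+2)}\,T^{(d+1)/(d+2)}$. Since $M/m \leq L/8$, this is the desired rate.
\smallskip

\noindent
\textbf{Our contributions.}
We turn this observation into a proof of both regret bounds of~\cite[Theorem~2]{BSY11}, for a different
strategy that is given no more information than theirs. The approximation of $L$ by slopes, the concentration
inequality, the union bound and the randomly sized grid all disappear.

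The fine-to-coarse scheme, and the comparison of each phase with a critical one, are due to
Hadiji~\cite{Had19}. For $d=1$, his Theorem~2 with H\"older exponent~$2$ gives the leading term above
at interior maxima, up to a logarithmic factor. The usefulness of quadratic behavior near a maximum
is also well known~\cite{AOS07}, and is mentioned in~\cite{BSY11}. We add the calibration by
$\sqrt{Tm^d}$, which links these ideas to the Lipschitz rate, and a lighter scheme that remembers a single arm
and leaves no logarithm in the leading term.
\smallskip

\noindent
\textbf{Outline of the paper.}
Section~\ref{sec:set} recalls the bounds to be proved, and Section~\ref{sec:main} contains the whole proof.
It does not depend on the appendices. Appendix~\ref{app:two} treats the strategy of~\cite{BSY11} itself, and
Appendix~\ref{app:small} shows that a restriction left implicit there is necessary.

\section{Setting and notation}
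\label{sec:set}

Each arm $x \in [0,1]^d$ has a payoff distribution on $[0,1]$ with mean $f(x)$.
In rounds $t=1,\ldots,T$, the player selects an arm $I_t$, possibly at random, and observes a fresh draw from its
distribution. With $f^\star = \max f$, the expected regret is
\[
\oR_T = \E\left[\,\sum_{t=1}^T \bigl(f^\star - f(I_t)\bigr)\right] \leq T\,.
\]
For $L>0$ and $M \geq 0$, the class $\cF_{L,M}$ of~\cite{BSY11} is defined as follows.

\begin{assumption}
{\rm The function $f$ is twice differentiable, $\max_x \|\nabla f(x)\|_1 = L$, and
$\bigl|y^{\top} H_f(x)\,y\bigr| \leq M\|y\|_\infty^2$ for all $x \in [0,1]^d$ and
$y \in \R^d$.\footnote{In~\cite{BSY11} the Hessian bound is written for $y \in [0,1]^d$, but it is applied to vectors with
coordinates of either sign.}}
\end{assumption}

Throughout, we write
\[
p = \frac{d}{d+2} \in [1/3,\,1) \qquad \mbox{and} \qquad \Theta = T^{(d+1)/(d+2)} = T^{(1+p)/2}\,,
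\]
so that the target rate is $L^p\,\Theta$.

\subsection{The regret bounds to be proved}
\label{sec:target}

The strategy of~\cite{BSY11} has two integer parameters, $m \geq 3$ and $E \geq 1$ (its estimator is undefined for $m<3$).
The first bound of~\cite[Theorem~2]{BSY11} is that, whenever $m \geq 8M/L$,
\begin{equation}
\label{eq:bd1}
\sup_{\cF_{L,M}} \oR_T \leq \Theta \left( 9L^p + 5\left(2m\sqrt{\frac{2}{E}\ln\bigl(2T^{d+1}\bigr)}\right)^{\!p}\,\right)
+ Em^d + 2\sqrt{2Td^d} + 1\,.
\end{equation}
The second concerns the choice $m = \lfloor T^\alpha \rfloor$ and $E = m^2\lceil T^{2\gamma/p}\rceil$, where
\begin{equation}
\label{eq:alpha}
0<\gamma<\frac{d(d+1)}{(3d+2)(d+2)} \qquad \mbox{and} \qquad
\alpha = \frac{1}{d+2}\left(\frac{d+1}{d+2} - \gamma\,\frac{3d+2}{d}\right).
\end{equation}
It reads
\begin{equation}
\label{eq:bd2}
\sup_{\cF_{L,M}} \oR_T \leq \max\Bigl\{ T_0,\ L^p\,\Theta\,\bigl(9+\eps(T,d)\bigr)\Bigr\}\,,
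\end{equation}
with $T_0 = (1+8M/L)^{1/\alpha}$ and
\[
\eps(T,d) = 5\,T^{-\gamma}\bigl(\ln(2T^d)\bigr)^{p} + T^{-\gamma} + \frac{2\sqrt{2Td^d}+1}{\Theta}\,.
\]
Three points in the printed version of the second bound need care.
\begin{itemize}
\item The last denominator is printed as $\Theta^{-1}$. This is a misprint, as $\eps(T,d)$ is asserted to vanish.
Taken literally, it makes the bound exceed $L^pT \geq \min\{1,L\}\,T$, which every strategy achieves.
\item Passing from~\eqref{eq:bd1} to~\eqref{eq:bd2} factors $L^p$ out of terms that do not contain it, which presumes $L \geq 1$.
No strategy satisfies~\eqref{eq:bd2} for all $L>0$ (Appendix~\ref{app:small}).
We prove~\eqref{eq:bd2} for $L \geq 1$, and a version with an additive remainder for all $L>0$.
\item The strategy of~\cite{BSY11} calls for $3d+4$ in place of $3d+2$ in~\eqref{eq:alpha}. Indeed, for $d=1$ the printed tuning
explores uniformly for $Em \sim T^{2/3+\gamma}$ rounds. When $f(x)=x$ this costs $Em/2$, which violates~\eqref{eq:bd2} for large $T$.
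Our strategy satisfies~\eqref{eq:bd2} with~\eqref{eq:alpha} as printed.
\end{itemize}

\subsection{How to play on finitely many arms}

Section~\ref{sec:main} imports one result, in the same form as~\cite{BSY11}.
Given $K$ arms with payoffs in $[0,1]$ and a horizon $\tau$, the strategy INF~\cite{AB10,ABL11} has
expected regret at most
\begin{equation}
\label{eq:inf}
2\sqrt{2\tau K}
\end{equation}
with respect to the largest of the $K$ means.

\section{Achieving the bounds without estimating $L$}
\label{sec:main}

We fix $f \in \cF_{L,M}$. The plan is to play in phases on small sets of arms, each of which contains,
in expectation, a nearly optimal arm.

\subsection{A preliminary approximation result}

For an integer $n \geq 1$, let $G_n = \{0,1/n,\ldots,1\}^d$.

\begin{lemma}
\label{lm:grid}
We have $f^\star - \max_{G_n} f \leq M/(8n^2)$.
\end{lemma}

\begin{proof}
Let $x$ maximize $f$, and round each of its coordinates to a nearest multiple of $1/n$ to get $y \in G_n$.
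For each $i$, either $x_i \in \{0,1\}$ and $y_i = x_i$, or $0<x_i<1$ and $\partial_i f(x)=0$.
Hence $\nabla f(x)\cdot(y-x)=0$, and Taylor's formula gives
$f(x)-f(y) \leq (M/2)\,\|y-x\|_\infty^2 \leq M/(8n^2)$.
\qed
\end{proof}

\subsection{A strategy on coarser and coarser grids}

The strategy is given in Figure~\ref{fig:strat}. Its phase lengths and grids are deterministic, and a phase
passes only one arm to the next.

\begin{figure}[t]
\rule{\linewidth}{.5pt}
{\small
\emph{Parameters}: the horizon $T$ and an integer $m \geq 3$. Set $B = \sqrt{Tm^d}$ and $z_0 = 0$.
\medskip

Split the $T$ rounds into consecutive phases $j=0,\ldots,J$ of lengths $\tau_j = 8^j$, except that the last one
may be shorter: $1 \leq \tau_J \leq 8^J$.
\medskip

\emph{Phase $j$}:
\begin{enumerate}
\item Set $v_j = (B^2/\tau_j)^{1/d}$ and $n_j = \lfloor v_j \rfloor - 1$;
\item Run a new copy of INF for $\tau_j$ rounds on the arms $A_j = G_{n_j} \cup \{z_j\}$;
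\item Draw a round of this phase uniformly at random, and let $z_{j+1}$ be the arm that was pulled in it.
\end{enumerate}
}
\rule{\linewidth}{.5pt}
\caption{\label{fig:strat} The fine-to-coarse strategy.}
\end{figure}

Since $\tau_j \leq T$, we have $v_j \geq m \geq 3$. Therefore
\begin{equation}
\label{eq:size}
n_j \geq \max\{2,\,v_j-2\} \geq v_j/2 \qquad \mbox{and} \qquad |A_j| \leq v_j^d+1 \leq 2B^2/\tau_j\,.
\end{equation}
Let $r_j$ be the expected regret incurred in phase $j$, and let
$a_j = \E\bigl[f^\star - \max_{A_j} f\bigr]$
be the expected gap of the best arm available in it.

\begin{lemma}
\label{lm:phase}
We have $r_j \leq \tau_j a_j + 4B$ for $j \leq J$, and $a_{j+1} \leq a_j + 4B/8^j$ for $j<J$.
\end{lemma}

\begin{proof}
Condition on everything that precedes phase $j$, which fixes $A_j$. By~\eqref{eq:inf} and~\eqref{eq:size}, the regret with respect to
the best arm of $A_j$ is at most $4B$. Taking expectations gives the first inequality. The second follows because
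$z_{j+1} \in A_{j+1}$, so that $a_{j+1} \leq \E\bigl[f^\star - f(z_{j+1})\bigr] = r_j/\tau_j$.
\qed
\end{proof}

Early phases have a good arm because their grids are fine. Later phases inherit one, since the losses $4B/8^j$ are summable.
We measure the gaps against the target regret per round, $\Delta = L^p\,\Theta/T = (L^d/T)^{1/(d+2)}$.

\begin{lemma}
\label{lm:gap}
If $m \geq 8M/L$, then $a_j \leq 5\Delta$ for all $j \leq J$.
\end{lemma}

\begin{proof}
As $a_j \leq 1$, we may assume $\Delta<1$. Then $\Delta < B$, so there is an integer $k \geq 0$ such that
$u = 8^k\Delta/B$ lies in $[1,8)$. The definitions of $B$ and $\Delta$ give $(B\Delta)^{2/d} = mL/\Delta$.

For $j \leq k$, we have $\tau_j \leq uB/\Delta$, hence $v_j^2 \geq (B\Delta/u)^{2/d} \geq mL/(u^2\Delta)$.
By Lemma~\ref{lm:grid} and~\eqref{eq:size},
\[
a_j \leq \frac{M}{2v_j^2} \leq \frac{M}{2mL}\,u^2\Delta \leq \frac{u^2}{16}\,\Delta \leq 4\Delta\,.
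\]
For $j>k$, Lemma~\ref{lm:phase} then gives
\[
a_j \leq a_k + \sum_{i \geq k}\frac{4B}{8^i} \leq \left(\frac{u^2}{16}+\frac{32}{7u}\right)\Delta \leq 5\Delta\,,
\]
because the factor in parentheses is convex in $u$ and is below $5$ at $u=1$ and $u=8$.
\qed
\end{proof}

Summing over the phases now yields the main result.

\begin{theorem}
\label{th:main}
If $m \geq \max\{3,\,8M/L\}$, the strategy of Figure~\ref{fig:strat} satisfies, for every real $N>0$,
\begin{equation}
\label{eq:main}
\sup_{\cF_{L,M}} \oR_T \leq 5L^p\,\Theta + 9\,\Theta\left(\frac{m^{d+2}}{N}\right)^{\!p/2} + N\,.
\end{equation}
In particular, it satisfies~\eqref{eq:bd1} for every $E \geq 1$.

For $\gamma$ and $\alpha$ as in~\eqref{eq:alpha} and $m = \lfloor T^\alpha\rfloor \geq 3$, it satisfies~\eqref{eq:bd2}
for all $L \geq 1$ and $M \geq 0$. Moreover, with $\gamma' = \gamma\,(3d+2)/(3d+4)$, for all $L>0$ and $M \geq 0$,
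\begin{equation}
\label{eq:bd3}
\sup_{\cF_{L,M}} \oR_T \leq \max\Bigl\{T_0,\ \Theta\,\bigl(5L^p + 10\,T^{-\gamma'}\bigr)\Bigr\}\,.
\end{equation}
\end{theorem}

\begin{remark}
The argument uses $L$ only through the inequality $M \leq Lm/8$. It never uses that $L$ is the Lipschitz constant of $f$,
which explains why there is nothing to estimate.
\end{remark}

\begin{proof}
For~\eqref{eq:main}, we may assume $N \leq T$. The phases with $8^j \leq 7N/8$ last at most $N$ rounds in total, so they cost at most $N$.
Every phase has $8^j \leq 7T$, since $(8^j-1)/7 \leq T-1$ rounds precede it. There are thus at most
$1+\log_8(8T/N)$ other phases, and Lemmas~\ref{lm:phase} and~\ref{lm:gap} give
\[
\oR_T \leq N + 5\Delta T + 4B\log_8(64\,T/N)\,.
\]
By $\ln x \leq x/e$, we have $4\log_8(64y) = (24/\ln 8)\ln\bigl(2y^{1/6}\bigr) \leq 9y^{1/6} \leq 9y^{p/2}$ for $y \geq 1$.
Since $B\,(T/N)^{p/2} = \Theta\,(m^{d+2}/N)^{p/2}$, this proves~\eqref{eq:main}.
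The other bounds are choices of $N$.
\smallskip

For~\eqref{eq:bd1}, take $N = Em^d$. It suffices that $9 \leq 5\bigl(8\ln(2T^{d+1})\bigr)^{p/2}$. This holds for $T \geq 9$,
where the right-hand side exceeds $5\cdot 40^{1/6}>9$. For $T \leq 8$, the bound is trivial, as $T \leq 2\sqrt{2T}$.
\smallskip

Now let $m = \lfloor T^\alpha\rfloor$. If $m<8M/L$, then $\oR_T \leq T \leq T_0$. Otherwise~\eqref{eq:main} applies, and
$m^{d+2} \leq \Theta\,T^{-\gamma(3d+2)/d}$ by~\eqref{eq:alpha}.
The choice $N = \Theta\,T^{-\gamma'}$ gives $(m^{d+2}/N)^{p/2} \leq T^{-\gamma'}$, hence~\eqref{eq:bd3}.
The choice $N=\Theta$ gives, with $w = T^{-\gamma} \leq 1$,
\[
(m^{d+2}/N)^{p/2} \leq w^{(3d+2)/(2d+4)} \leq w^{2/3} \leq (1+2w)/3\,,
\]
hence $\oR_T \leq \Theta\,(5L^p+4+6w)$. As $6w \leq \eps(T,d)$, this implies~\eqref{eq:bd2} for $L \geq 1$.
\qed
\end{proof}

\appendix

\section{Proof of the bounds for the strategy in two phases}
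\label{app:two}

Theorem~2 of~\cite{BSY11} is phrased for one particular strategy, so we also prove it in that form.
This strategy acts on an estimate of $L$, and the plan of the proof is the original one.
The main shortcut is to view each slope between bins as an average of a directional derivative, which bounds it on both sides at once.

The strategy cuts the cube into $m^d$ equal bins, indexed by $k \in \{0,\ldots,m-1\}^d$. It pulls $E$ independent uniform arms in each bin
and records their average payoff $\wh\mu_k$. It then sets
\[
\rho = m\sqrt{\frac{2}{E}\ln(2m^dT)}\,, \qquad
\wt{L} = \rho + m\max_{k,s}\bigl|\wh\mu_{k+s}-\wh\mu_k\bigr|\,, \qquad
y = \bigl(\wt{L}^2\,T\bigr)^{1/(d+2)},
\]
where $k \in \{1,\ldots,m-2\}^d$ and $s \in \{-1,1\}^d$. In the remaining rounds it runs INF on $\lceil y\rceil^d$ equal bins,
pulling a uniform arm in the selected bin.

\begin{theorem}
This strategy satisfies~\eqref{eq:bd1} whenever $m \geq \max\{3,\,8M/L\}$. If $3d+2$ is replaced by $3d+4$ in~\eqref{eq:alpha}, then with
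$m = \lfloor T^\alpha\rfloor \geq 3$ and $E = m^2\lceil T^{2\gamma/p}\rceil$ it satisfies~\eqref{eq:bd2} for all $L \geq 1$ and $M \geq 0$.
\end{theorem}

\begin{proof}
Let $X_k$ be uniform in bin $k$, let $U$ be independent and uniform in $[0,1]$, and put $\mu_k = \E f(X_k)$. Then
\[
m\,(\mu_{k+s}-\mu_k) = \E\bigl[s\cdot\nabla f(X_k+Us/m)\bigr] \in [-L,L]\,.
\]
Choose $x$ and $s$ with $s\cdot\nabla f(x) = L$, and $k \in \{1,\ldots,m-2\}^d$ whose bin lies within $\ell^\infty$--distance $2/m$ of $x$.
By polarization, $|a^\top H_f\,b| \leq 2M$ when $\|a\|_\infty,\|b\|_\infty \leq 1$, so $s\cdot\nabla f$ is $2M$--Lipschitz.
For this pair $(k,s)$, the expectation above is thus at least $L-6M/m \geq L/4$.

By Hoeffding's inequality and a union bound, with probability at least $1-1/T$ we have $|\wh\mu_k-\mu_k| \leq \rho/(2m)$ for all $k$,
and hence $L/4 \leq \wt{L} \leq L+2\rho$. The complementary event adds at most $1$ to the expected regret.
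By~\eqref{eq:inf} and $\lceil y\rceil^d \leq \max\{d^d,\,e\,y^d\}$, the conditional regret of the second phase is at most
\[
\frac{LT}{y} + 2\sqrt{2T\lceil y\rceil^d}
\leq \Theta\left(L\,\wt{L}^{\,p-1} + 2\sqrt{2e}\;\wt{L}^{\,p}\right) + 2\sqrt{2Td^d}\,.
\]
Using $4^{1-p} \leq 3$, $2\sqrt{2e} \leq 4.7$ and $(L+2\rho)^p \leq L^p+(2\rho)^p$, we get
\begin{equation}
\label{eq:two}
\oR_T \leq \Theta\,\bigl(8L^p + 4.7\,(2\rho)^p\bigr) + Em^d + 2\sqrt{2Td^d} + 1\,.
\end{equation}
Both~\eqref{eq:two} and~\eqref{eq:bd1} are trivial if $Em^d \geq T$. Otherwise $m \leq T$, and~\eqref{eq:two} implies~\eqref{eq:bd1}.

For~\eqref{eq:bd2}, we may assume $m \geq 8M/L$ and $T>9^{d+2}$, since otherwise $T \leq \max\{T_0,\,9\Theta\}$.
Let $\lambda = \ln(2T^d)$, so that $\lambda>7$ if $d=1$ and $\lambda>10$ if $d \geq 2$.
As $\alpha<1/4$, we have $\ln(2m^dT) \leq 5\lambda/4$, whence
\[
4.7\,(2\rho)^p \leq 4.7\,T^{-\gamma}(10\lambda)^{p/2} \leq 5\,T^{-\gamma}\lambda^p\,.
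\]
The corrected value of $\alpha$ gives $Em^d \leq 2\,\Theta\,T^{-\gamma}$. So~\eqref{eq:two} yields
$\oR_T \leq \Theta\,\bigl(8L^p+1+\eps(T,d)\bigr)$, which implies~\eqref{eq:bd2} for $L \geq 1$.
\qed
\end{proof}

\section{Why the second bound cannot hold for all $L>0$}
\label{app:small}

We use a hidden-bump argument of the kind found in~\cite{LC18,Had19}.
Suppose that for each large $T$ some strategy satisfies~\eqref{eq:bd2} for all $L>0$ and $M \geq 0$.
Fix a smooth $\varphi:\R^d \to [0,1]$ with maximum $1$ and support in $(0,1)^d$, and let $\varphi_Q$ be its copy rescaled to a cube $Q$.
Below, $\lesssim$ hides constants that depend only on $d$ and $\varphi$.

Let $A$ be large, let $n$ be the least even integer with $n^d \geq A^{(3+p)/2}$, and let $\eta = A/\sqrt{T}$, where $T$ is large in terms of $A$.
Tile the complement of $Q_0 = [0,1/2]^d$ by cubes $Q$ of side $1/n$; there are at least $n^d/2$ of them.
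Consider Bernoulli payoffs with means
\[
f_0 = 1/2+\eta\,\varphi_{Q_0} \qquad \mbox{and} \qquad f_Q = f_0+2\eta\,\varphi_Q\,.
\]
Their Lipschitz constants are $\lesssim \eta$ and $\lesssim n\eta$, and their ratios $M/L$ do not depend on $T$.
By~\eqref{eq:bd2}, their regrets are $\lesssim A^p\sqrt{T}$ and $\lesssim (nA)^p\sqrt{T}$, respectively.

Under $f_0$, each pull outside $Q_0$ costs $\eta$. Some cube $Q$ therefore has an expected number $N_Q \lesssim A^{p-1}T/n^d$ of pulls in its interior.
The Kullback--Leibler divergence between the laws of the history under $f_0$ and $f_Q$ is then $\lesssim \eta^2N_Q \lesssim A^{1+p}/n^d$.
Both this divergence and $N_Q/T$ tend to $0$ as $A$ grows. By Pinsker's inequality, at most $T/2$ pulls fall in the interior of $Q$
in expectation under $f_Q$. Every other pull costs at least $\eta$, so the regret under $f_Q$ is at least $A\sqrt{T}/2$.
Hence $A \lesssim (nA)^p$, that is, $A^2 \lesssim n^d \lesssim A^{(3+p)/2}$. Since $p<1$, this fails for large $A$.
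\qed

\end{document}
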